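# A Short Proof of the Error Equation of an Accelerated Chebyshev-Type Method for Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Ezquerro, Grau-Sánchez, Grau, Hernández, Noguera and Romero showed that a Chebyshev-type correction, with the second derivative kept at the previous iterate, raises the local order of an iterative method from $\rho$ to at least $2\rho+1$ at a simple root of a sufficiently smooth system. We give a shorter proof, based on one Taylor identity, in which no inverse operator is expanded. It yields the order for $\rho\ge1$ and the error equation for $\rho\ge2$, which includes the range $\rho\ge3$ considered by those authors. For $\rho=1$ the error equation can fail.

**Keywords** Nonlinear systems · Chebyshev's method · Local order of convergence · Error equation

## 1 Introduction

The main theorem of Ezquerro et al. [1, Theorem 3.1] states that a certain correction step turns an iterative method of local order $\rho$ into one of order at least $2\rho+1$, and it identifies the leading term of the error. Its proof expands each factor of the correction in powers of the errors and multiplies the expansions. This technique is developed for several variables in [2].

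Our aim is to prove the same theorem without that computation. We multiply the correction step by the Jacobian and apply Taylor's formula once, centered at the intermediate iterate rather than at the root. The error then appears as the difference of two values of the second derivative, up to a cubic remainder. Both the order and the leading term can be read from this difference. No result of [1] is used, and neither is the cubic convergence of Chebyshev's method.

The tools are classical. Expanding at the iterate is the usual way to prove that Newton's method converges quadratically [3], and we carry that argument one term further. Integral remainders involving $F''$ are standard in the semilocal theory of Chebyshev's method [4, 5]. A local analysis of a related method, with hypotheses only up to the second derivative, is given in [6]. The method and the theorem are due to [1]; our contribution is the proof.

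## 2 Preliminary Analysis

Let $F:D\subseteq\mathbb R^m\to\mathbb R^m$ be of class $C^2$ in a neighborhood of a root $\alpha$, and suppose that $\Gamma=[F'(\alpha)]^{-1}$ exists. We write $A_k=\frac1{k!}\Gamma F^{(k)}(\alpha)$, and $Bh^k=B(h,\dots,h)$ for a $k$-linear map $B$. The symbol $O(h^k)$ denotes a term whose norm is at most a constant times $\|h\|^k$ for all small $h$.

Beyond the class $C^2$, we assume only that $F'''(\alpha)$ exists and
$$
F''(\alpha+h)=F''(\alpha)+F'''(\alpha)h+O(h^2). \tag{1}
$$
This holds, for instance, if $F$ is of class $C^4$. In [1] the function is taken to be sufficiently differentiable, and (1) is one of the expansions used in the proof there, so it is no additional restriction.

Let $\Phi$ be an iteration function of order $\rho$. A result of Traub [7] says that following $\Phi$ by a Newton step with the derivative frozen at $x_n$ gives order at least $\rho+1$. The method of [1] uses a Chebyshev step instead and freezes only the second derivative:
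$$
\begin{cases}
z_n=\Phi(x_n),\qquad U_n=[F'(z_n)]^{-1}F(z_n),\\[3pt]
x_{n+1}=z_n-U_n-\tfrac12[F'(z_n)]^{-1}F''(x_n)U_n^2 .
\end{cases} \tag{2}
$$
This is scheme (5) of [1], with its operator $L_F(x_n,z_n)$ written out.

Put $e_n=x_n-\alpha$. A method has *local order at least* $p>1$ if its step is defined and satisfies $e_{n+1}=O(e_n^p)$ whenever $x_n$ is close to $\alpha$. In that case $\|e_{n+1}\|\le\frac12\|e_n\|$ on a small ball around $\alpha$, so the iteration converges from every point of that ball.

## 3 Main Result

We first prove the theorem and its counterpart for quadratic functions. We then test the statements on two scalar equations.

### 3.1 Theoretical Results

**Theorem 3.1** *Let $F$ be of class $C^2$ near a root $\alpha$ at which $\Gamma=[F'(\alpha)]^{-1}$ exists and (1) holds. Suppose that*
$$
z_n-\alpha=C_0e_n^\rho+O(e_n^{\rho+1}),
$$
*where $\rho\ge1$ is an integer and $C_0$ is $\rho$-linear. Then method (2) has local order at least $2\rho+1$. If $\rho\ge2$, then*
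$$
e_{n+1}=-3A_3(C_0e_n^\rho,\,C_0e_n^\rho,\,e_n)+O(e_n^{2\rho+2}). \tag{3}
$$

*Proof* Drop the index $n$ and put $E=z-\alpha=O(e^\rho)$. For small $e$, the point $z$ is close to $\alpha$, so $[F'(z)]^{-1}$ exists and is uniformly bounded. Taylor's formula for $0=F(\alpha)$, centered at $z$, together with (1), gives
$$
F'(z)(E-U)=F'(z)E-F(z)=\int_0^1tF''(\alpha+tE)E^2\,dt=\tfrac12F''(\alpha)E^2+O(E^3). \tag{4}
$$
In particular $U=E+O(E^2)$, so $F''(x)U^2=F''(x)E^2+O(E^3)$. Hence, by (2) and (4),
$$
F'(z)e_{n+1}=F'(z)(E-U)-\tfrac12F''(x)U^2=\tfrac12\big(F''(\alpha)-F''(x)\big)E^2+O(E^3). \tag{5}
$$
Since $F''(\alpha)-F''(x)=O(e)$, this proves $e_{n+1}=O(e^{2\rho+1})$.

It follows that replacing $F'(z)=F'(\alpha)+O(e)$ by $F'(\alpha)$ in (5) costs only $O(e^{2\rho+2})$. If $\rho\ge2$, the remainder $O(E^3)=O(e^{3\rho})$ is also $O(e^{2\rho+2})$. Thus (1) turns (5) into
$$
F'(\alpha)e_{n+1}=-\tfrac12F'''(\alpha)(E,E,e)+O(e^{2\rho+2}).
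$$
Applying $\Gamma$ and inserting $E=C_0e^\rho+O(e^{\rho+1})$ gives (3). □

The integral identity in (4) can be checked directly: the integrand is the derivative with respect to $t$ of $tF'(\alpha+tE)E-F(\alpha+tE)$.

The proof of the order uses only that $F$ is of class $C^2$, that $F''(\alpha+h)-F''(\alpha)=O(h)$, and that $E=O(e^\rho)$. That assertion therefore needs neither a third derivative nor an integer value of $\rho\ge1$. Moreover, the whole proof holds in Banach spaces when $\Gamma$ and $C_0$ are bounded.

The same two identities give the quadratic case [1, Corollary 3.1]. We state it with a corrected remainder (see Example 3.2).

**Corollary 3.1** *Under the hypotheses of Theorem 3.1, let $F$ be quadratic. Then, for every $\rho\ge1$, method (2) has local order at least $3\rho$, and*
$$
e_{n+1}=2A_2\big(C_0e_n^\rho,\;A_2(C_0e_n^\rho)^2\big)+O(e_n^{3\rho+1}).
$$

*Proof* Now $\frac12\Gamma F''$ is the constant symmetric map $A_2$. So (4) and the first equality of (5) give, without remainders,
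$$
\Gamma F'(z)(E-U)=A_2E^2,\qquad
\Gamma F'(z)e_{n+1}=A_2E^2-A_2U^2=A_2(E+U,E-U).
$$
Since $\Gamma F'(z)=I+O(E)$, the first identity yields $E-U=A_2E^2+O(E^3)$. The second then yields $e_{n+1}=2A_2(E,A_2E^2)+O(E^4)$. It remains to insert $E=C_0e^\rho+O(e^{\rho+1})$. □

### 3.2 Examples

In both examples $m=1$ and $\alpha=0$, so that $e_n=x_n$.

**Example 3.1** (The exponents are attained) Let $F(x)=x+x^3$ and $\Phi(x)=x^\rho$ with $\rho\ge2$. Here $A_3=C_0=1$ and $U_n=z_n+O(z_n^3)$. Method (2) gives
$$
x_{n+1}=\frac{2z_n^3-3x_nU_n^2}{1+3z_n^2}=-3x_n^{2\rho+1}+2x_n^{3\rho}+O(x_n^{4\rho+1}).
$$
The order is exactly $2\rho+1$, and the leading term agrees with (3). For $\rho=2$, the remainder in (3) has order exactly $2\rho+2$.

**Example 3.2** (A quadratic equation) Let $F(x)=x+x^2$, so that $A_2=1$ and $A_3=0$. For any $\Phi$, method (2) gives
$$
x_{n+1}=\frac{z_n^3(2+3z_n)}{(1+2z_n)^3}=2z_n^3+O(z_n^4).
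$$

If $\Phi(x)=x/2$, then $\rho=1$ and $x_{n+1}=\frac14x_n^3+O(x_n^4)$, whereas (3) would give $O(x_n^4)$. So the condition $\rho\ge2$ for (3) cannot be dropped. This does not conflict with [1], where the section containing the theorem concerns methods of order at least three.

If $\Phi(x)=x^3+x^4$, then $\rho=3$ and $x_{n+1}=2x_n^9+6x_n^{10}+O(x_n^{11})$. So the remainder $O(e_n^{3(\rho+1)})$ printed in [1, Corollary 3.1] should read $O(e_n^{3\rho+1})$.

## 4 On the Comparison with the Earlier Proof

The only earlier proof of Theorem 3.1 known to us is the one in [1]. It expands $F(z_n)$ and $F'(z_n)$ at $\alpha$, inverts the second expansion, and multiplies to obtain $U_n$. It then expands $F''(x_n)$, forms the threefold product $L_F(x_n,z_n)$, and multiplies by $U_n$ once more. The quadratic terms cancel in a final subtraction. For the corollary, the inversion and the products are recomputed to higher order.

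In the proof above, the expansion of $F''$ is kept, and identity (4) replaces the rest of this chain. The inverse of $F'(z_n)$ only has to be bounded, $L_F$ is never formed, and $U=E+O(E^2)$ is all that is needed in the quadratic term. The corollary follows from the same identities.

Formula (5) also explains the result. The Newton step from $z_n$ leaves an error whose main part involves $F''(\alpha)E^2$, and the correction removes the same expression with $F''(x_n)$ in place of $F''(\alpha)$. The two factors $E$ contribute the order $2\rho$. The difference of the second derivatives contributes one more order, together with the coefficient $-\frac12\Gamma F'''(\alpha)=-3A_3$.

One could also regard (2) as a perturbed Chebyshev step from $z_n$ and quote the cubic convergence of that method. This would move the main cancellation into the quoted result. Formula (5) proves the cancellation directly, and for $\Phi(x)=x$ it gives the cubic convergence of Chebyshev's method as a special case.

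## 5 Conclusions

At a simple root of a $C^2$ function satisfying (1), one Taylor identity at the intermediate iterate proves the main theorem of [1]. It gives order at least $2\rho+1$ for $\rho\ge1$ and the error equation for $\rho\ge2$. The same identity gives order at least $3\rho$ for quadratic functions.
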